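\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=1pt}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jeps}{\mathcal J_\eps}
\newcommand{\Reg}{\mathcal R}
\newcommand{\uH}{\underline H}
\newcommand{\tp}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\Leg}{\mathsf P}

\title{Performance Limits for Model Predictive Control with Terminal Costs from Convex Q-Learning in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous-time convex Q-learning of Lu, Mathias, Meyn and Kalsi, an under-estimate of the cost-to-go serves as the terminal cost in model predictive control. We ask what can be guaranteed in closed loop if this estimate obeys the HJB inequality on every trajectory and has uniform error at most $\eps$. With horizon $T$ and look-ahead $\tau$, executing each plan in full gives regret at most $N\eps$, where $N=\lceil T/\tau\rceil-1$. For the receding-horizon feedback we prove the following.
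\begin{enumerate}
\item For every controllable time-invariant linear-quadratic model with positive definite input weight, the worst-case regret is asymptotic to $\nu^2\eps T/\tau$ as $\tau\downarrow0$, where $\nu$ is the controllability index.
\item If the terminal cost is also convex, the worst case over time-varying linear-quadratic models of dimension $n$, again with positive definite input weight, is exactly $nN\eps$.
\item For a planar polynomial model with quadratic cost, the worst-case regret from suitable initial states is infinite for every $\eps>0$ and $\tau<T$.
\item Each closed loop used in these lower bounds also arises from a function that satisfies the Q-ODE inequality, has Bellman error $O(\eps)$, and has an optimal greedy policy.
\end{enumerate}
The worst case is taken over smooth terminal costs, not over a prescribed basis.
\end{abstract}

\section{Introduction}

Consider the control system and objective
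\[
\ddt x_t=F(x_t,u_t,t),\qquad \int_0^T c(x_t,u_t,t)\,dt+J_0(x_T),
\]
with $x_t\in\R^n$, $u_t\in\R^m$ and non-negative costs. Let $J^\star(x,t)$ be the optimal cost-to-go. Lu, Mathias, Meyn and Kalsi \cite{LMMK} approximate $J^\star$ by a convex program. Its constraint, the Q-ODE inequality, is a filtered version of the Hamilton-Jacobi-Bellman (HJB) inequality
\begin{equation}\label{e:sub}
c(x_t,u_t,t)+\ddt J(x_t,t)\ge0\qquad\text{along every trajectory.}
\end{equation}
The learned function is then used as the terminal cost in model predictive control (MPC). This combination is called MPC-Q. In \cite{LMMK} it is supported by experiments, in which additional constraints encourage convexity of $J$ in the state.

A natural way to strengthen that work would be a performance guarantee for MPC-Q. We determine how strong such a guarantee can be when learning has gone well: \eqref{e:sub} holds on all trajectories, and $J$ is uniformly within $\eps$ of $J^\star$.

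\head{Contributions}
Let $\tau<T$ be the look-ahead and $N=\lceil T/\tau\rceil-1$. A controller that executes each plan to its end has regret at most $N\eps$. MPC-Q applies only the initial value of each plan, and its worst case is larger.
\begin{enumerate}
\item For controllable time-invariant linear-quadratic (LQ) models with positive definite input weight, the loss is a factor $\nu^2$ in the limit $\tau\downarrow0$ (Theorem~\ref{t:LTI}). The upper bound does not use \eqref{e:sub}, and the matching examples satisfy it. So in this limit the inequality does not improve the worst case at all.
\item Convexity of the terminal cost does help. Over time-varying LQ models with positive definite input weight, the worst factor is then exactly the state dimension $n$, for every $\tau$ (Theorem~\ref{t:convex}).
\item For the model $\dot x=u$, $\dot y=x^2$ with cost $u^2$, no finite bound holds uniformly over initial states near the origin (Theorem~\ref{t:nonlinear}).
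\item A small filtered Bellman error does not exclude any of these examples (Proposition~\ref{t:QODE}).
\end{enumerate}

\head{Related Research}
Convex Q-learning originates in \cite{MM}, with later theory in discrete time in \cite{LMMN,LM}. Learned terminal costs for MPC are studied in \cite{Zhong}, and approximations obtained from Bellman inequalities in \cite{WOB}.

The closest performance bounds are for discounted problems in discrete time. With discount factor $\gamma$ and value error $\eps$, applying the first action of an $H$-step plan loses at most $2\gamma^H\eps/(1-\gamma)$ \cite{Bert}; see also \cite{EDSM}. This bound becomes infinite as the sampling period vanishes. The smaller bound $2\gamma^H\eps/(1-\gamma^H)$ is stated for MPC in \cite[Lemma~2]{POLO}. Its undiscounted analogue is of order $N\eps$, and our results show by how much the continuous-time feedback can exceed that value.

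Classical MPC theory bounds the closed-loop cost when the terminal cost is a control Lyapunov function \cite{JYH,GR}. That condition is an inequality in the direction opposite to \eqref{e:sub}. Sharper rates are known for structured terminal penalties, such as quadratic ones \cite{KP,STD}. We have not found earlier sharp constants for uniformly accurate terminal costs in continuous time, with or without \eqref{e:sub}.

Several tools are borrowed. Squares of controllability indices appear in the small-time asymptotics of Agrachev, Barilari and Rizzi \cite[Theorem~B]{ABR}, and Lemma~\ref{l:scale} is an elementary linear counterpart of their result. We smooth subsolutions as in weak KAM theory \cite{FS}. The convex example uses tangent planes, as in dual dynamic programming \cite{PP}, and the regularized maximum of \cite{Dem}.

\head{Organization}
Section~\ref{s:setup} defines the controller and relates its terminal cost to the Q-ODE. The three theorems are stated in Section~\ref{s:main} and applied to dispatch in Section~\ref{s:dispatch}. Section~\ref{s:conc} lists open questions. Proofs are collected in the Appendix.

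\section{Terminal Costs from the Q-ODE}\label{s:setup}

Inputs are square integrable. In every model below, $J^\star$ is a smooth solution of the HJB equation: the function
\[
Q^\star=c+J^\star_x\cdot F+J^\star_t
\]
is non-negative, and it vanishes exactly at the optimal feedback $u=\phi^\star(x,t)$. By the chain rule, the \emph{regret} of a trajectory, meaning its cost minus $J^\star(x_0,0)$, equals $\int_0^TQ^\star\,dt$.

\head{Model Predictive Control}
Fix $\tau\in(0,T)$ and a terminal cost $J(x,t)$, and write $D=J^\star-J$. For $t<T-\tau$, a \emph{plan} at $(x,t)$ is an input minimizing $\int_t^{t+\tau}c\,ds+J(x_{t+\tau},t+\tau)$. Equivalently, it minimizes
\begin{equation}\label{e:plan}
\int_t^{t+\tau}Q^\star\,ds-D(x_{t+\tau},t+\tau).
\end{equation}
Plans are continuous functions of time in the models considered here. MPC-Q applies the initial value of a plan at $(x_t,t)$. From time $T-\tau$ onward it uses the true terminal cost $J_0$, and acts optimally. Its regret is therefore
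\[
\Reg=\int_0^{T-\tau}Q^\star(x_t,u_t,t)\,dt .
\]

Call a smooth function $J$ \emph{$\eps$-accurate} if $0\le D\le\eps$ everywhere. Comparison with the optimal input in \eqref{e:plan} shows that every plan then satisfies
\begin{equation}\label{e:budget}
\int_t^{t+\tau}Q^\star\,ds\le\eps .
\end{equation}
Executing in full the plans made at times $0,\tau,\dots,(N-1)\tau$, and acting optimally afterwards, thus gives regret at most $N\eps$.

\head{Feasible terminal costs}
Let $\Jeps$ be the set of $\eps$-accurate functions that satisfy \eqref{e:sub}. In terms of $D$, this constraint reads $\ddt D\le Q^\star$.

For a filter parameter $\sigma>0$, the function to be learned in \cite{LMMK} is $H^\star=Q^\star-\sigma J^\star$. Write $\uH=\inf_uH$. The Bellman error of a candidate $H$ along a trajectory is
\[
\mathcal B_t=-\uH(x_t,t)-\sigma e^{-\sigma(T-t)}J_0(x_T)+\sigma\int_t^Te^{-\sigma(s-t)}(H-c)(x_s,u_s,s)\,ds ,
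\]
and the Q-ODE inequality is $\mathcal B_t\le0$. A value estimate can be tied to $H$ in two ways: through the model-based parameterization used in the experiments of \cite{LMMK}, or through the model-free formula $-\uH/\sigma$. The next result covers both.

\begin{proposition}\label{t:QODE}
Fix $\sigma>0$.
\begin{enumerate}
\item If $J\in\Jeps$, then $H=-\sigma J+c+J_x\cdot F+J_t$ satisfies the Q-ODE inequality on every trajectory.
\item If $J$ is $\eps$-accurate, then $H=H^\star+\sigma D+\sigma^2\eps(T-t)$ satisfies
\[
0\le H-H^\star\le\sigma\eps(1+\sigma T),\qquad -2\sigma\eps\le\mathcal B_t\le0\quad\text{on every trajectory.}
\]
The $H$-greedy policy is optimal, and the terminal cost $-\uH/\sigma$ produces the same plans as $J$.
\end{enumerate}
\end{proposition}

Members of $\Jeps$ satisfy $J(\cdot,T)\le J_0$, while the architecture in \cite{LMMK} imposes equality. Equality is restored on multiplying $D$ by a smooth non-increasing cutoff that equals $1$ on $[0,T-\delta]$ and $0$ at $T$. This preserves membership in $\Jeps$, and convexity when $J^\star$ is convex. It does not alter the closed loop before time $T-\tau-\delta$.

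\section{Performance Limits for MPC-Q}\label{s:main}

The upper bounds below apply to every closed-loop trajectory. In each example used for a lower bound, the closed-loop trajectory exists and is unique, and so are the plans along it. No result depends on tie-breaking.

\subsection{Linear models}

\head{Assumption A1:}
The model is
\[
\ddt x_t=Ax_t+Bu_t,\qquad c=|C_xx+C_uu-\ell|^2,\qquad J_0=|C_0x-d|^2,
\]
where $A,B,C_x,C_u,\ell$ are smooth functions of $t\in\R$, and $C_u\tp C_u=I$.
\smallskip

Any positive definite input weight can be normalized in this way by a change of input coordinates. The model is called \emph{time-invariant} if $A,B,C_x,C_u$ are constant; the reference $\ell$ may still vary. In that case let
\[
X_0=\{0\},\qquad X_k=\operatorname{range}[B,AB,\dots,A^{k-1}B].
\]
The \emph{controllability index} $\nu$ is the least $k$ with $X_k=\R^n$.

For a given model and initial state, let $\Reg^\star(\tau,\eps)$ be the supremum of $\Reg$ over $J\in\Jeps$ and the associated closed-loop trajectories.

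\begin{theorem}\label{t:LTI}
Suppose that A1 holds, the model is time-invariant, and $(A,B)$ is controllable.
\begin{enumerate}
\item For every initial state and every $\eps>0$,
\[
\lim_{\tau\downarrow0}\ \frac{\tau}{\eps T}\,\Reg^\star(\tau,\eps)=\nu^2 .
\]
\item For a chain of $n$ integrators with $c=u^2$ and $J_0=0$, and for every $\tau\in(0,T)$,
\[
\Reg^\star(\tau,\eps)=n^2\eps\,\frac{T-\tau}{\tau}.
\]
\end{enumerate}
Both statements remain true if the supremum is taken over all $\eps$-accurate terminal costs.
\end{theorem}

The constant has a simple origin. Over a short window, the deviation of a plan from the optimal feedback is close to a polynomial of degree less than $\nu$. By \eqref{e:budget} its energy is at most $\eps$. Such a polynomial can have squared initial value $\nu^2\eps/\tau$, and the initial value is the only part that is applied.

The difficulty is to sustain this behavior at all times under \eqref{e:sub}. That inequality prevents an error in $J$ from appearing where it was not visible earlier, so the errors that mislead later plans are already in view of the present one. We show that they can be placed so that the present plan never prefers them.

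\subsection{Convex terminal costs}

Under A1, $J^\star(x,t)$ is the sum of a quadratic form $x\tp P(t)x$ and an affine function of $x$.

\begin{theorem}\label{t:convex}
Let $0<\tau<T$ and $\eps>0$.
\begin{enumerate}
\item Suppose that A1 holds, and that $J$ is $\eps$-accurate and convex in $x$. Then
\[
\Reg\le\eps\,\min\Bigl\{\,nN,\ \int_0^T\tr(B\tp PB)\,dt\Bigr\}.
\]
\item For every $n$, the supremum of $\Reg$ over time-varying single-input models of dimension $n$ satisfying A1, over initial states, and over convex $J\in\Jeps$, is equal to $nN\eps$.
\end{enumerate}
\end{theorem}

For a fixed model, convexity therefore removes the growth in $1/\tau$. Uniformly over models it leaves a factor $n$, even when \eqref{e:sub} is imposed as well.

\subsection{A nonlinear model}

\begin{theorem}\label{t:nonlinear}
Consider the model $\dot x=u$, $\dot y=x^2$, with $c=u^2$ and $J_0=0$. Let $0<\tau<T$ and $\eps>0$.
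\begin{enumerate}
\item From every initial state $(x_0,0)$ with $0<x_0^2<\eps\min\{\tau/2,\,T-\tau\}$, we have $\Reg^\star(\tau,\eps)=\infty$.
\item For every sufficiently large $L$ there is an $\eps$-accurate terminal cost, $L$-Lipschitz in the state, whose regret from the origin satisfies
\[
\Reg\ge10^{-3}\,\eps\,(T-\tau)\,\tau^{-1/2}L^{1/4}.
\]
\end{enumerate}
\end{theorem}

The terminal costs in (i) satisfy \eqref{e:sub}, but their slope is exponential in $\Reg/\eps$. Those in (ii) have only polynomial slope, and need not satisfy \eqref{e:sub}. They do arise from functions satisfying the filtered inequality, by Proposition~\ref{t:QODE}(ii). Thus $H$ can be arbitrarily close to $H^\star$, with arbitrarily small Bellman error and an optimal greedy policy, while MPC-Q has arbitrarily large regret.

\section{Implications for Dispatch of Energy Resources}\label{s:dispatch}

The dispatch model of \cite{LMMK} has $M$ storage classes, with dynamics $\dot x^i=-\alpha_ix^i-z^i$ and $\dot z^i=u^i$. Its cost is singular in the input, so A1 does not hold. Suppose that the state-of-charge costs are quadratic, the net load is smooth, and a positive multiple of $|u|^2$ is added to the cost. Then A1 holds after rescaling the input, with $n=2M$ and $\nu=2$.

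For this regularized model, Theorem~\ref{t:LTI} gives worst-case regret asymptotic to $4\eps T/\tau$ as $\tau\downarrow0$, whatever the number of classes. If the terminal cost is also convex, Theorem~\ref{t:convex} bounds the regret by a multiple of $\eps$ that does not depend on $\tau$. The convexity sought in \cite{LMMK} thus provides a guarantee that the Q-ODE inequality does not.

\section{Conclusions}\label{s:conc}

Feasibility and uniform accuracy limit the regret of MPC-Q only up to a factor that depends on the model. The factor is asymptotically $\nu^2$ for controllable time-invariant LQ models, is $n$ for convex terminal costs over time-varying LQ models, and can be infinite for nonlinear dynamics.

The terminal costs in the lower bounds are designed for the given look-ahead. We do not claim that a particular basis would produce them. Three questions remain open: the exact constant at fixed $\tau$ for a general time-invariant model, whether the factor $n$ in Theorem~\ref{t:convex} is needed for time-invariant models, and what happens for singular costs.

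\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{t:QODE}]
For the function in (i), we have $H-c=e^{\sigma s}\frac{d}{ds}(e^{-\sigma s}J)$ along any trajectory. Hence
\[
\mathcal B_t=-\uH(x_t,t)-\sigma J(x_t,t)+\sigma e^{-\sigma(T-t)}\bigl[J(x_T,T)-J_0(x_T)\bigr].
\]
This is non-positive, since \eqref{e:sub} gives $\uH\ge-\sigma J$. Taking $J=J^\star$ shows that $H^\star$ has zero Bellman error.

In (ii), $H=H^\star+\sigma E$, where $E=D+\sigma\eps(T-t)$ does not depend on $u$. So the greedy policy is optimal and $0\le H-H^\star\le\sigma\eps(1+\sigma T)$. Also $-\uH/\sigma=J-\sigma\eps(T-t)$, which differs from $J$ by a function of time. Along a trajectory,
\[
\mathcal B_t=\sigma(\bar E_t-E_t),\qquad \bar E_t=\sigma\int_t^Te^{-\sigma(s-t)}E_s\,ds .
\]
The filter maps the function $\eps+\sigma\eps(T-t)$ to $\sigma\eps(T-t)$. Consequently $\bar E_t-\sigma\eps(T-t)\in[-\eps,0]$, while $E_t-\sigma\eps(T-t)\in[0,\eps]$. This gives $-2\sigma\eps\le\mathcal B_t\le0$.
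\end{proof}

\head{Coordinates for linear models}
We use standard LQ theory \cite{AM}. Under A1 the optimal feedback is affine, with linear part $-K(t)x$, and $Q^\star=|v|^2$ for $v=u-\phi^\star(x,t)$. The form $x\tp P(t)x$ is the cost-to-go of the problem with $\ell=0$ and $d=0$. The matrices $P$ and $K$ exist for all $t\le T$ and slightly beyond $T$. They are analytic if the model is time-invariant.

Let $\Phi$ be the transition matrix of $A-BK$, and let $x^\star$ be the optimal trajectory from $x_0$. In the coordinates $z=\Phi(T,t)(x-x^\star_t)$ the model is
\[
\dot z=G(t)v,\qquad z_0=0,\qquad G(t)=\Phi(T,t)B .
\]
The constraint \eqref{e:sub} is equivalent to
\[
\Lambda(D):=\partial_tD+\tfrac14|G\tp\nabla D|^2\le0 .
\]

Put $W(s,t)=\int_s^tGG\tp dr$ and $|z|_M^2=z\tp Mz$. Suppose that $W(s,t)$ is invertible. The least energy $\int|v|^2$ needed to steer $z$ at time $s$ to $z'$ at time $t$ is $|z'-z|^2_{W(s,t)^{-1}}$. It is attained only by $v(r)=G(r)\tp W(s,t)^{-1}(z'-z)$. These inputs form the space $\mathcal V=\{G(\cdot)\tp\eta:\eta\in\R^n\}$, whose reproducing kernel in $L_2[s,t]$ is
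\[
\Gamma_{s,t}(r,r')=G(r)\tp W(s,t)^{-1}G(r').
\]

The proof of Theorem~\ref{t:LTI} rests on three lemmas. For $h\ge0$ and an integer $j\ge0$, let $k^j_h(\beta)$ be the value at $(0,\beta)$ of the reproducing kernel of the polynomials of degree less than $j$ in $L_2[0,1+h]$. In terms of Legendre polynomials,
\begin{equation}\label{e:kernel}
k^j_h(\beta)=\frac1{1+h}\sum_{i<j}(2i+1)\,\Leg_i\Bigl(1-\frac{2\beta}{1+h}\Bigr),\qquad k^j_0(0)=j^2 .
\end{equation}

\begin{lemma}\label{l:scale}
Under the assumptions of Theorem~\ref{t:LTI}, $W(s,t)$ is invertible for all $s<t$. There are an orthonormal basis $e_1,\dots,e_m$ of $\R^m$, with $Be_1\ne0$, and integers $\nu=\nu_1\ge\dots\ge\nu_m\ge0$, such that for each $\bar h$
\[
\tau\,\Gamma_{s,s+(1+h)\tau}(s,s+\beta\tau)=\sum_ik_h^{\nu_i}(\beta)\,e_ie_i\tp+O(\tau).
\]
The error is uniform over $0\le h\le\bar h$, $0\le\beta\le1+h$, and windows in a compact interval on which $K$ is defined.
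\end{lemma}

\begin{proof}
An element of $\mathcal V$ has the form $y=B\tp\lambda$, where $\lambda(r)=\Phi(T,r)\tp\eta$ solves $\dot\lambda=-A\tp\lambda+K\tp y$. If $y$ vanishes on an interval, then $\lambda=0$ by controllability. This proves invertibility.

Let $y^0(r)=B\tp e^{-A\tp(r-s)}\lambda(s)$. By variation of constants, $\sup|y-y^0|=O(\tau)\sup|y^0|$ on the window. For $\mu\in X_{k+1}\cap X_k^\perp$, choose $\lambda(s)=k!\,(-\tau)^{-k}\mu$. Expanding the exponential gives
\[
y(s+\beta\tau)=\beta^kB\tp(A\tp)^k\mu+O(\tau).
\]
The map $\mu\mapsto B\tp(A\tp)^k\mu$ is an isomorphism from $X_{k+1}\cap X_k^\perp$ onto $Y_k:=B\tp(A\tp)^kX_k^\perp$. Since $A\tp X_{k+1}^\perp\subset X_k^\perp$, these spaces are nested:
\[
\operatorname{range}B\tp=Y_0\supset Y_1\supset\dots\supset Y_{\nu-1}\ne\{0\}=Y_\nu .
\]
Choose the $e_i$ so that $Y_k=\operatorname{span}\{e_i:\nu_i>k\}$. Then $e_1\in Y_0$, so $Be_1\neq0$.

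After rescaling time, $\mathcal V$ therefore has a basis within $O(\tau)$ of a fixed basis of $\bigoplus_k\beta^kY_k$. The latter space consists of the polynomials whose $e_i$-component has degree less than $\nu_i$. A reproducing kernel is a smooth function of the values of a basis and its Gram matrix, so the estimate follows.
\end{proof}

\begin{lemma}\label{l:legendre}
For all $\nu\ge1$ and $h\ge0$, the number
\[
\rho(h)=\int_0^hk_h^\nu(\beta)\,d\beta+\frac{k_h^\nu(h)}{\nu^2}
\]
satisfies $|\rho(h)-1|\le1/\sqrt2$.
\end{lemma}

\begin{proof}
We use three classical identities \cite[Ch.~15]{WW}:
\begin{gather*}
(1-\xi^2)\Leg_j''-2\xi\Leg_j'+j(j+1)\Leg_j=0,\\
\sum_{j<\nu}(2j+1)\Leg_j=\Leg_\nu'+\Leg_{\nu-1}'=\nu\,\frac{\Leg_\nu-\Leg_{\nu-1}}{\xi-1},\\
\Leg_j^2+2\sum_{i=1}^j\frac{(j-i)!}{(j+i)!}\,(1-\xi^2)^i\bigl(\Leg_j^{(i)}\bigr)^2=1 .
\end{gather*}
The last is the addition theorem at coincident points, and $\Leg_j^{(i)}$ is the $i$th derivative.

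Put $f=(\Leg_\nu+\Leg_{\nu-1})/2$ and $\xi=(1-h)/(1+h)$. By \eqref{e:kernel} and the second identity,
\[
\int_0^hk_h^\nu\,d\beta=1-f(\xi),\qquad k_h^\nu(h)=(1+\xi)f'(\xi).
\]
Adding the first identity for $j=\nu$ and $j=\nu-1$, and using the second, gives $(1-\xi^2)f''-(1+\xi)f'+\nu^2f=0$. Hence
\[
\rho(h)-1=(1-\xi^2)f''(\xi)/\nu^2 .
\]
The term $i=2$ in the third identity gives
\[
|(1-\xi^2)\Leg_j''|\le\sqrt{(j+2)(j+1)j(j-1)/2}\le j(j+1)/\sqrt2 .
\]
Averaging over $j=\nu$ and $j=\nu-1$ yields $|(1-\xi^2)f''|\le\nu^2/\sqrt2$.
\end{proof}

The third lemma turns a prescribed family of plans into a feasible terminal cost. Suppose that $G$ is defined on $[-2\tau,T+\tau]$, with all Gramians invertible. For a vector $e\in\R^m$ and a smooth scalar function $\gamma$ on $I=[-2\tau,T]$, define
\begin{equation}\label{e:nominal}
\begin{aligned}
v_t&=\gamma(t)\,\Gamma_{t,t+\tau}(t,t)\,e, &\qquad z_t&=\int_0^tG(r)v_r\,dr,\\
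w_t&=z_t+\gamma(t)G(t)e, & S(s,t)&=|w_t-z_s|^2_{W(s,t+\tau)^{-1}}\quad(s\le t).
\end{aligned}
\end{equation}
The least-energy input from $(z_t,t)$ to $(w_t,t+\tau)$ starts with the value $v_t$. Its energy is
\[
a_t:=S(t,t)=\gamma(t)^2e\tp\Gamma_{t,t+\tau}(t,t)e .
\]
Differentiation in $s$ gives
\begin{equation}\label{e:dS}
-\partial_sS(s,t)=|v_s|^2-|y_{s,t}-v_s|^2,
\end{equation}
where
\[
y_{s,t}=G(s)\tp W(s,t+\tau)^{-1}(w_t-z_s)=\int_s^t\Gamma_{s,t+\tau}(s,r)v_r\,dr+\gamma(t)\Gamma_{s,t+\tau}(s,t)e .
\]
In particular $y_{t,t}=v_t$.

\begin{lemma}\label{l:realize}
Suppose that $\delta>0$, that $\max_Ia_t+4\delta T<\eps$, and that
\begin{equation}\label{e:order}
S(s,t)+\delta(t-s)>a_t\qquad\text{for all }s<t\text{ in }I .
\end{equation}
Then there is $J\in\Jeps$ for which $(z_t,v_t)$ is the unique closed-loop trajectory on $[0,T-\tau]$. The plans along it are unique.
\end{lemma}

\begin{proof}
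Choose $\eps'$ with $\max_Ia_t+3\delta T<\eps'<\eps-\delta T$. For $r\in[-\tau,T+\tau]$ define
\[
U_s(z,r)=|z-z_s|^2_{W(s,r)^{-1}}+\delta(T-s),\qquad
D_1(z,r)=\min\Bigl\{\eps',\ \min_{-2\tau\le s\le r-\tau}U_s(z,r)\Bigr\}.
\]

\emph{Step 1: a Lipschitz subsolution.}
The function $D_1$ is Lipschitz, takes values in $[0,\eps']$, and equals $\eps'$ for large $|z|$. Along any trajectory, each $U_s$ increases by at most the energy spent, as is seen by concatenating inputs. The range of $s$ grows with $r$, so $D_1$ has the same property. Hence $\Lambda(D_1)\le0$ almost everywhere.

\emph{Step 2: contact along the planned endpoints.}
Let $\mathcal C=\{(w_t,t+\tau):0\le t\le T-\tau\}$. At a point of $\mathcal C$, \eqref{e:order} shows that $s=t$ is the only minimizer of $U_s$, and the minimum is less than $\eps'$. By \eqref{e:dS}, $\partial_sU_s=-|v_t|^2-\delta<0$ there. By compactness,
\[
D_1(z,r)=U_{r-\tau}(z,r)
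\]
on a neighborhood $O$ of $\mathcal C$. In particular $D_1$ is smooth on $O$.

\emph{Step 3: smoothing.}
Take a smooth cutoff $\varphi$ with values in $[0,1]$ and compact support in $O$, equal to $1$ on a smaller neighborhood $O'$ of $\mathcal C$. Let $\tilde D$ be a mollification of $D_1$, and put $D_2=\varphi D_1+(1-\varphi)\tilde D$.

Let the mollification radius tend to zero. On $\R^n\times[0,T]$, $D_2\to D_1$ uniformly, with uniformly bounded gradient. Jensen's inequality and continuity of $G$ give $\Lambda(\tilde D)\le o(1)$. Since $D_2-\tilde D=\varphi(D_1-\tilde D)\to0$ in $C^1$, we also have $\Lambda(D_2)\le o(1)$.

Let $g(z,r)=\exp(-|z-w_{r-\tau}|^2)$. Its supremum $\bar g$ over points outside $O'$ with $r\in[\tau,T]$ is less than $1$. Fix $\kappa>0$ so small that $\eps'+\kappa+\delta T\le\eps$, and that $\Lambda(D_2+\kappa g)\le\Lambda(D_2)+\delta/2$ for all small radii. Then fix the radius so that $\Lambda(D_2)\le\delta/2$ and $|D_2-D_1|<\kappa(1-\bar g)$. The function
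\[
D=D_2+\kappa g+\delta(T-r)
\]
is smooth, with $0\le D\le\eps$ and $\Lambda(D)\le0$. Thus $J=J^\star-D\in\Jeps$.

\emph{Step 4: the closed loop.}
Consider the planning problem \eqref{e:plan} at $(z_t,t)$. Up to a constant, the least value achievable with endpoint $z$ is
\[
U_t(z,t+\tau)-D_2(z,t+\tau)-\kappa g(z,t+\tau).
\]
In $O'$ this equals $-\kappa g$. Outside $O'$ it exceeds $-\kappa$, because $D_1(\cdot,t+\tau)\le U_t(\cdot,t+\tau)$. So $w_t$ is the unique minimizer, and the Hessian there is $2\kappa I$.

The objective is coercive in the endpoint, locally uniformly in the initial state and time. By the implicit function theorem, the plan is unique and smooth in the initial state and time near the curve $(z_t,t)$. The feedback is therefore smooth near this curve, and equals $v_t$ on it. Uniqueness of the closed-loop trajectory follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LTI}]
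\emph{Upper bounds.}
Let $J$ be $\eps$-accurate. A plan is the least-energy input reaching its endpoint, so it lies in $\mathcal V$. The reproducing property and \eqref{e:budget} show that its initial value satisfies
\[
|v(t)|^2\le\eps\,\|\Gamma_{t,t+\tau}(t,t)\| .
\]
Lemma~\ref{l:scale} now gives $\Reg\le(\nu^2+O(\tau))\,\eps(T-\tau)/\tau$. For the chain of integrators, $K=0$ and $\mathcal V$ is exactly the space of polynomials of degree less than $n$. The lemma then holds without error term, with $\nu=n$, and $\Reg\le n^2\eps(T-\tau)/\tau$.

\emph{Lower bound in (ii).}
Fix $a\in(0,\eps)$, and take $e=1$ and $\gamma\equiv\sqrt{a\tau}/n$ in \eqref{e:nominal}. Then $a_t=a$ and $v_t=n\sqrt{a/\tau}$. For $t-s=h\tau$ we have $y_{s,t}=\rho(h)v_s$. By \eqref{e:dS} and Lemma~\ref{l:legendre}, $-\partial_sS\ge0$ for all $s\le t$. So \eqref{e:order} holds for every $\delta>0$. Lemma~\ref{l:realize} gives regret $n^2a(T-\tau)/\tau$, and we let $a\uparrow\eps$.

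\emph{Lower bound in (i).}
Take $e=e_1$ and put $\psi(t)=G(t)\tp Be$. The function $e\cdot\psi$ is analytic, and equals $|Be|^2>0$ at $t=T$. It therefore has finitely many zeros in $[0,T]$.

Fix $\theta\in(0,1)$. Choose a smooth function $\alpha\colon\R\to[-1,1]$ with compact support in $(0,T)$, avoiding these zeros, such that
\[
\int\alpha^2\,dt\ge(1-\theta)T,\qquad \alpha\,(e\cdot\psi)\ge c_0|\alpha|\quad\text{for some }c_0>0 .
\]
Set $a=(1-\theta)\eps$, $\delta=\theta\eps/(8T)$ and $\gamma=\alpha\sqrt{a\tau}/\nu$. By Lemma~\ref{l:scale},
\begin{equation}\label{e:va}
v_t=\sqrt{a/\tau}\,\alpha(t)\bigl(\nu e+O(\tau)\bigr),\qquad a_t=a\,\alpha(t)^2\bigl(1+O(\tau)\bigr).
\end{equation}
For small $\tau$, we thus have $a_t\le\eps\alpha(t)^2$ and $\max_Ia_t+4\delta T<\eps$. We verify \eqref{e:order} in two ranges, separated by a constant $\bar h\ge1$ that will not depend on $\tau$.

\emph{Long lags: $t-s\ge\bar h\tau$.}
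Any input $\tilde v$ steering $(z_s,s)$ to $(w_t,t+\tau)$ satisfies, for small $\tau$,
\[
\int_s^{t+\tau}\psi\cdot\tilde v\,dr=\int_s^t\psi(r)\cdot v_r\,dr+\gamma(t)\,\psi(t)\cdot e\ \ge\ \frac{c_0}2\sqrt{a/\tau}\int_s^t|\alpha|\,dr .
\]
The window has length at most $2(t-s)$, so the Cauchy--Schwarz inequality gives
\[
S(s,t)\ge\frac{c_1}{\tau(t-s)}\Bigl(\int_s^t|\alpha|\,dr\Bigr)^2,
\]
with $c_1>0$ independent of $\tau$ and $\bar h$.

If $\delta(t-s)>a_t$, then \eqref{e:order} holds. Otherwise $|\alpha(t)|\ge\alpha(t)^2\ge\delta(t-s)/\eps>0$. It follows that $|\alpha|\ge|\alpha(t)|/2$ on $[t-c_2(t-s),t]$, where $c_2=\min\{1,\delta/(2\eps\|\alpha'\|_\infty)\}$. Hence
\[
S(s,t)\ge\tfrac14c_1c_2^2\,\bar h\,\alpha(t)^2 .
\]
Fix $\bar h$ with $c_1c_2^2\bar h>4\eps$. Then $S(s,t)>a_t$, as required.

\emph{Short lags: $t-s=h\tau$ with $0\le h\le\bar h$.}
On $[s,t]$ we have $\alpha=\alpha(t)+O(\tau)$. Lemma~\ref{l:scale} and \eqref{e:va} give
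\[
\sqrt{\tau/a}\;v_s=\alpha(t)\nu e+O(\tau),\qquad \sqrt{\tau/a}\;y_{s,t}=\rho(h)\alpha(t)\nu e+O(\tau).
\]
By \eqref{e:dS} and Lemma~\ref{l:legendre}, there are constants $c_3,c_4$ such that
\[
-\partial_sS(s,t)\ge\frac a\tau\Bigl[\tfrac12\nu^2\alpha(t)^2-c_3\tau|\alpha(t)|-c_3\tau^2\Bigr]\ge-c_4\tau .
\]
The right side exceeds $-\delta$ for small $\tau$. Integration in $s$ gives \eqref{e:order}.

Lemma~\ref{l:realize} now applies for all small $\tau$, and \eqref{e:va} shows that
\[
\Reg^\star(\tau,\eps)\ge\int_0^{T-\tau}|v_t|^2dt\ge(1-\theta)^2\bigl(\nu^2-O(\tau)\bigr)\frac{\eps T}{\tau}.
\]
Letting $\tau\downarrow0$, and then $\theta\downarrow0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:convex}]
\emph{Part (i).}
Let $z\tp\Pi(t)z$ be the quadratic part of $J^\star$ in the coordinates $z$, so that $\tr(G\tp\Pi G)=\tr(B\tp PB)$. This form is the cost-to-go of the problem with $\ell=0$ and $d=0$, whose running cost is non-negative. Consequently
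\[
\ddt\bigl(z\tp\Pi z\bigr)\le|v|^2\qquad\text{along every solution of }\dot z=Gv .
\]
Taking $v=0$ shows that $\Pi$ is non-increasing. Next take $v=G\tp\eta$ on $[s,r]$, starting from $z=0$, and write $W=W(s,r)$. This gives $\eta\tp W\Pi(r)W\eta\le\eta\tp W\eta$ for all $\eta$. Hence $W^{1/2}\Pi(r)W^{1/2}\le I$, and
\begin{equation}\label{e:trace}
\int_s^r\tr\bigl(G(t)\tp\Pi(r)G(t)\bigr)\,dt=\tr\bigl(\Pi(r)W\bigr)\le n .
\end{equation}

Consider a plan at time $t$ with endpoint $w$. The first-order condition for \eqref{e:plan} is $v=G\tp\eta$, where $2\eta=\nabla D(w,t+\tau)$. Convexity of $J$ gives, for all $\xi\in\R^n$,
\[
0\le D(w+\xi,t+\tau)\le\eps+2\eta\cdot\xi+\xi\tp\Pi(t+\tau)\xi .
\]
Therefore $(\eta\cdot\xi)^2\le\eps\,\xi\tp\Pi(t+\tau)\xi$. The choice $\xi=G(t)v(t)$ yields
\[
|v(t)|^2\le\eps\,\tr\bigl(G(t)\tp\Pi(t+\tau)G(t)\bigr).
\]
Using $\Pi(t+\tau)\le\Pi(t)$ gives the bound by $\eps\int\tr(B\tp PB)\,dt$. For the other bound, note that the intervals $[(k-1)\tau,k\tau]$, $1\le k\le N$, cover $[0,T-\tau]$. On the $k$th interval $\Pi(t+\tau)\le\Pi(k\tau)$, so by \eqref{e:trace} it contributes at most $n\eps$.

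\emph{Part (ii): the model.}
Since $N\tau<T$, we can choose $h\in(0,\tau)$ so that $\tau'=\tau+2h$ satisfies $(N-1)\tau'+h<T-\tau$. For $1\le k\le N$, \emph{round} $k$ is the interval $[(k-1)\tau',(k-1)\tau'+h]$. Inside it choose $n$ disjoint closed intervals, called \emph{slots} and labelled $(k,1),\dots,(k,n)$ in order of time. Slot $(k,j)$ is also given the number $i=(k-1)n+j$.

Fix a small $\delta>0$, and put $a=\eps-\delta(nN+2)>0$. Fix $q\in(0,\delta/(4\eps))$. The model is
\[
\dot x_j=b_j(t)u,\qquad c=u^2,\qquad J_0=q^{-2N}|x|^2,\qquad x_0=\sqrt a\,(1,\dots,1).
\]
Here $b_j$ is smooth and supported in the slots $(\cdot,j)$, and its square has integral $(1-q^2)q^{2k-2}$ over slot $(k,j)$. The supports are disjoint, so the HJB equation is solved by
\[
J^\star=\sum_j\frac{x_j^2}{\pi_j(t)},\qquad \pi_j(t)=q^{2N}+\int_t^Tb_j^2\,ds .
\]
We have $\pi_j(0)=1$. If $t$ is in round $k$, then $t+\tau$ lies after that round and before any later one, so $\pi_j(t+\tau)=q^{2k}$.

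For $\lambda\in\R^n$ let $V^\lambda(x,t)=\sum_j\bigl(2\lambda_jx_j-\lambda_j^2\pi_j(t)\bigr)$. Then
\[
J^\star-V^\lambda=\sum_j\frac{(x_j-\lambda_j\pi_j)^2}{\pi_j}\ge0,\qquad u^2+\ddt V^\lambda=(u+\lambda\cdot b)^2 .
\]
So $V^\lambda$ satisfies \eqref{e:sub}, and the plan for this terminal cost is $u=-\lambda\cdot b$.

\emph{The intended closed loop.}
For slot $i=(k,j)$ define
\[
\lambda^i_l=\sqrt a\,q^{-k}\ \ (l<j),\qquad \lambda^i_j=\frac{\sqrt a\,q^{1-k}}{1+q},\qquad \lambda^i_l=\sqrt a\,q^{1-k}\ \ (l>j).
\]
Apply $u=-\lambda^i\cdot b$ during slot $i$, and $u=0$ outside the slots. Slot $(k,j)$ moves $x_j$ from $\sqrt a\,q^{k-1}$ to $\sqrt a\,q^k$, at cost $a(1-q)/(1+q)$. The terminal cost is $na=J^\star(x_0,0)$. The regret is therefore
\begin{equation}\label{e:cvxreg}
nNa\,\frac{1-q}{1+q}.
\end{equation}

For $t$ in slot $i=(k,j)$, the plan for $V^{\lambda^i}$ ends at the point $w$ with $w_l=\sqrt a\,q^k$ for $l\le j$, and $w_l=\sqrt a\,q^{k+1}$ for $l>j$. At $(w,t+\tau)$,
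\begin{equation}\label{e:gaps}
J^\star-V^{\lambda^i}=\frac a{(1+q)^2},\qquad J^\star-V^{\lambda^{i'}}\ge a(1-q)^2\quad\text{for }i'<i .
\end{equation}
The second bound uses only coordinate $j$, together with $0\le\lambda^{i'}_j\le\sqrt a\,q^{1-k}$.

\emph{The terminal cost.}
Choose smooth non-increasing functions $m_i(r)$ as follows. From $\tau$ time units after the start of slot $i$ onward, $m_i=\delta(nN+1-i)$. For $i\ge2$, $m_i=2\eps$ until $\tau$ time units after the end of slot $i-1$. Consider the functions
\[
f_0=J^\star-\eps+\delta,\qquad f_i=V^{\lambda^i}-m_i\quad(1\le i\le nN).
\]
Each is convex in $x$, satisfies \eqref{e:sub}, and is at most $J^\star-\delta$.

Let $J=\mathsf E\max_i(f_i+\xi_i)$, where the $\xi_i$ are independent, with a smooth symmetric density supported in $[-\delta/4,\delta/4]$. Then $J$ is smooth and convex in $x$, and $\max_if_i\le J\le\max_if_i+\delta/4$. Its derivative along a trajectory is a convex combination of the derivatives of the $f_i$. Hence $J\in\Jeps$. Moreover, $J=f_i$ wherever $f_i$ exceeds all the other functions by more than $\delta/2$.

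This happens at $(w,t+\tau)$ when $t$ is in slot $i$. Indeed $J^\star-f_i\le\eps-2\delta$ there, which settles the comparison with $f_0$ and with $f_{i'}$ for $i'>i$. For $i'<i$, \eqref{e:gaps} gives $f_i-f_{i'}\ge\delta-2aq>\delta/2$.

The planning problem is strongly convex. So the plan for $V^{\lambda^i}$, being locally optimal for $J$, is the unique plan. Outside the slots $b(t)=0$, and every plan starts with $u=0$. The feedback is smooth by the implicit function theorem. Thus the intended trajectory is the unique closed loop. As $\delta\downarrow0$, the regret \eqref{e:cvxreg} tends to $nN\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nonlinear}]
Here $J^\star=0$ and $Q^\star=u^2$. For $\omega\ge0$ and $q\in\R$, the terminal cost $\omega^2y-2qx$ leads to the strictly convex problem of minimizing $\int_0^\tau(u^2+\omega^2x^2)\,ds-2qx(\tau)$. Its solution from the state $(x,y)$ is
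\begin{equation}\label{e:sinh}
u(s)=\frac{-\omega x\sinh(\omega(\tau-s))+q\cosh(\omega s)}{\cosh(\omega\tau)},\qquad0\le s\le\tau .
\end{equation}
The resulting feedback is $u=-px+q/\cosh(\omega\tau)$, where $p=\omega\tanh(\omega\tau)$.

\emph{Clipping.}
For $0<\zeta_0<\eps/2$, choose a smooth function $\chi\colon\R\to[0,\eps]$ with $0\le\chi'\le1$. We require that it be constant on $(-\infty,0]$, equal to the identity on $[\zeta_0,3\eps/4]$, and at least $\min\{\zeta,3\eps/4\}$ at every $\zeta$.

Suppose that a terminal cost $\zeta(x,y)$ has a unique plan, that $\zeta>\zeta_0$ at its endpoint, and that the optimal planning cost is less than $3\eps/4$. Then $\chi(\zeta)-\eps$ has the same unique plan. Indeed, the objective with $\chi(\zeta)$ is at least the smaller of $3\eps/4$ and the objective with $\zeta$, and the two objectives agree at that plan. The strict inequalities persist at nearby states and times, so in both constructions below the feedback is unchanged near the closed-loop trajectory.

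\emph{Part (i).}
Take $q=0$. The optimal planning cost for $\omega^2y$ is $\omega^2y+px^2$. The plan increases $y$ by $x^2\Delta$, where
\[
\Delta=\frac{\tanh(\omega\tau)}{2\omega}+\frac{\tau}{2\cosh^2(\omega\tau)},\qquad 2p\Delta=1+\frac{p\tau-1}{\cosh^2(\omega\tau)} .
\]

Let $p_0=\eps/(2x_0^2)$ and $t_1=1/(2p_0)$. The assumption on $x_0$ gives $p_0>1/\tau$ and $t_1<T-\tau$. Fix $t_2\in(0,t_1)$. Choose a smooth positive function $p_t$ on $\R$ that takes the value $p_0$ at $t=0$, satisfies $0\le\dot p\le2p^2$, and has $\dot p=2p^2$ on $[0,t_2]$. The corresponding $\omega_t$ is smooth and non-decreasing.

Let $(x_t,y_t)$ be the trajectory under $u=-p_tx$. The quantity $p_tx_t^2$ is non-increasing, and equals $\eps/2$ on $[0,t_2]$. Hence
\begin{equation}\label{e:log}
\int_0^{T-\tau}u_t^2\,dt\ge\frac\eps2\int_0^{t_2}p_t\,dt=\frac\eps4\log\frac{t_1}{t_1-t_2}.
\end{equation}

Put $Y=y_{T-\tau}$, and consider the terminal cost $\zeta=\omega_t^2(y-Y)$ for the plan made at time $t\in[0,T-\tau]$. Since $y_t\le Y$, the optimal planning cost is at most $\eps/2$. Since $p$ is non-decreasing and $p_t\tau>1$,
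\[
Y-y_t\le\frac{x_t^2}{2p_t}<x_t^2\Delta_t .
\]
So $\zeta$ is positive at the planned endpoint. By compactness it exceeds some $\zeta_0\in(0,\eps/2)$ for all these $t$. Clipping shows that $(x_t,y_t)$ is the unique closed loop for
\[
J(x,y,r)=\chi\bigl(\omega_{r-\tau}^2(y-Y)\bigr)-\eps .
\]
This function is $\eps$-accurate. It is non-decreasing along every trajectory, because $\dot y\ge0$, $\dot\omega\ge0$, and the factor $\chi'$ vanishes when $y\le Y$. Thus $J\in\Jeps$. Letting $t_2\uparrow t_1$ in \eqref{e:log} proves (i).

\emph{Part (ii).}
Put $q=\tfrac14\sqrt{\eps/\tau}$, $\Omega=\sqrt{L/2}$ and $h=\sqrt{\tau/\Omega}$. Take $L$ so large that $h\le\tau/40$ and $2q\le L/2$. To begin with, let $\omega_t$ have period $2h$, with value $0$ on $[0,h)$ and $\Omega$ on $[h,2h)$. On the second half-period the gain $\bar p=\Omega\tanh(\Omega\tau)$ satisfies $\bar p\ge\Omega/2\ge20/h$.

Follow the feedback from the origin, and suppose that $0\le x\le qh$ at the start of a period. After the first half-period, $qh\le x\le2qh$. During the second, $x$ stays in $[0,2qh]$. From $2/\bar p$ time units into it, $x$ is at most
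\[
2e^{-2}qh+q/\bar p<qh/2 .
\]
By induction, $0\le x\le2qh$ at all times. In each period $x$ falls by at least $qh/2$ within time $2/\bar p$. By the Cauchy--Schwarz inequality, this costs at least
\[
\bar p\,q^2h^2/8\ge q^2\tau/16=\eps/256 .
\]
The regret is therefore at least $\frac{\eps}{256}\lfloor(T-\tau)/(2h)\rfloor$. For large $L$ this strictly exceeds the stated bound, since $512\cdot2^{1/4}<1000$.

By \eqref{e:sinh}, $|u(s)|\le\omega|x|e^{-\omega s}+q$. For any $\omega\in[0,\Omega]$ and $|x|\le2qh$, the plan thus has energy at most
\[
\bigl(2qh\sqrt{\Omega/2}+q\sqrt\tau\bigr)^2=(1+\sqrt2)^2\eps/16<\eps/2 .
\]
Now replace $\omega_t$ by a smooth function with values in $[0,\Omega]$ that is close to it in $L_1$. The trajectory and its cost depend continuously on this change, so both strict inequalities persist.

Finally, choose a smooth function $m_t$ so that $\omega_t^2y-2qx-m_t$ equals $\eps/8$ at the endpoint of the plan made at time $t\in[0,T-\tau]$. The optimal planning cost is then less than $5\eps/8$. Clipping with $\zeta_0=\eps/16$ shows that this trajectory is the unique closed loop for
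\[
J(x,y,r)=\chi\bigl(\omega_{r-\tau}^2y-2qx-m_{r-\tau}\bigr)-\eps .
\]
This function is $\eps$-accurate, and its Lipschitz constant in the state is at most $\Omega^2+2q\le L$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABR} A.~Agrachev, D.~Barilari, and L.~Rizzi. Curvature: a variational approach. \emph{Mem. Amer. Math. Soc.}, 256, 2018. arXiv:1306.5318.
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.
\bibitem{Bert} D.~P. Bertsekas. \emph{Reinforcement Learning and Optimal Control}. Athena Scientific, 2019.
\bibitem{Dem} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}, Chapter~I. Online book.
\bibitem{EDSM} Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor. How to combine tree-search methods in reinforcement learning. In \emph{AAAI}, 2019. arXiv:1809.01843.
\bibitem{FS} A.~Fathi and A.~Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation. \emph{Invent. Math.}, 155, 2004.
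\bibitem{GR} L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automat. Control}, 53, 2008.
\bibitem{JYH} A.~Jadbabaie, J.~Yu, and J.~Hauser. Unconstrained receding-horizon control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 46, 2001.
\bibitem{KP} K.~Kunisch and L.~Pfeiffer. The effect of the terminal penalty in receding horizon control for a class of stabilization problems. \emph{ESAIM Control Optim. Calc. Var.}, 26, 2020.
\bibitem{POLO} K.~Lowrey, A.~Rajeswaran, S.~Kakade, E.~Todorov, and I.~Mordatch. Plan online, learn offline: efficient learning and exploration via model-based control. In \emph{ICLR}, 2019. arXiv:1811.01848.
\bibitem{LMMK} F.~Lu, J.~Mathias, S.~Meyn, and K.~Kalsi. Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time. arXiv:2210.08131, 2022.
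\bibitem{LMMN} F.~Lu, P.~G. Mehta, S.~P. Meyn, and G.~Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409, 2022.
\bibitem{LM} F.~Lu and S.~Meyn. Convex Q learning in a stochastic environment: extended version. arXiv:2309.05105, 2023.
\bibitem{MM} P.~G. Mehta and S.~P. Meyn. Q-learning and Pontryagin's minimum principle. In \emph{IEEE Conf. on Decision and Control}, 2009.
\bibitem{PP} M.~V.~F. Pereira and L.~M.~V.~G. Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Programming}, 52, 1991.
\bibitem{STD} S.~Shi, A.~Tsiamis, and B.~De~Schutter. Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876, 2023.
\bibitem{WOB} Y.~Wang, B.~O'Donoghue, and S.~Boyd. Approximate dynamic programming via iterated Bellman inequalities. \emph{Int. J. Robust Nonlinear Control}, 25, 2015.
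\bibitem{WW} E.~T. Whittaker and G.~N. Watson. \emph{A Course of Modern Analysis}. Cambridge University Press, 4th edition, 1927.
\bibitem{Zhong} M.~Zhong, M.~Johnson, Y.~Tassa, T.~Erez, and E.~Todorov. Value function approximation and model predictive control. In \emph{IEEE ADPRL}, 2013.
\end{thebibliography}

\end{document}
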